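# The Nyquist relation for overdetermined fields of measurements taken at random points

Claude

*Autonomous unpublished manuscript*

## Summary

Several band-limited fields, which depend on the same unknowns through linear translation invariant operators, are measured with noise. Each field is measured at its own Poisson set of points, with its own constant density.

The fields whose values admit unbiased linear estimators of finite variance are determined exactly, critical densities included. All of them do if and only if, for every group of instruments, the total density exceeds the number of degrees of freedom per unit volume which the other instruments cannot see.

In two or more dimensions the same relation is necessary and sufficient for the continuous model to give the mean variance of every functional up to one constant factor. A uniform version holds on the sphere, outside an event of exponentially small probability. The relation is also sufficient for stable sampling at suitably chosen points of $\mathbb R^D$.

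The transfer functions need only be measurable, and every instrument may work below its own Nyquist rate.

## 1. Introduction

Sansò and Sona (1995) solved the overdetermined estimation problem for continuous fields of measurements. They also asked when a discrete set of observations, for instance at independently drawn points, can be replaced by such a continuum. Their answer, a generalized Nyquist relation, concerns one field at a time and requires its points to be close together.

In an overdetermined problem, however, the instruments help one another. None of them need resolve its own field, while a large total number of observations may be useless if badly shared. We look for the exact relation among the densities.

### The observational model

Let $T$ be either $\mathbb R^D$, $D\ge1$, or the sphere of dimension $D\ge2$ and integer radius $L$. In the first case we put $L=\infty$. Let $\mathcal B\subset L^2(T)$ consist of the functions with spectrum in $|\xi|\le1$ or, on the sphere, of the polynomials of degree at most $L$. Any bounded band is reduced to this one by the choice of the unit of length. Scalars are complex, and scalar products are linear in the second argument.

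A vector of $n$ fields is regarded as a function on $X=T\times\{1,\dots,n\}$, so that $y(x)=y_j(t)$ for $x=(t,j)$. The manifold of admissible values is **any closed subspace $V\subset\mathcal B^n$ invariant under translations, or under rotations on the sphere.** In $\mathbb R^D$ this means

$$V=\{y:\ \hat y(\xi)\in V(\xi)\ \text{a.e.}\},$$

for a measurable family of subspaces $V(\xi)\subset\mathbb C^n$, equal to $\{0\}$ for $|\xi|>1$. In parametric form, $V(\xi)$ is the range of the matrix of transfer functions.

The field $y_j$ is observed on a Poisson process with $\rho_j>0$ points per unit volume. The $n$ processes are independent, and $\Lambda\subset X$ is their union. After reduction to unit weight the observations are

$$Y_\lambda=y(\lambda)+\nu_\lambda\qquad(\lambda\in\Lambda),$$

with uncorrelated noises of zero mean and unit variance.

Let $g\in L^2(X)$. We call $\sum c_\lambda Y_\lambda$, with $c\in\ell^2(\Lambda)$, an unbiased estimator of $\langle g,y\rangle$ if its mean is correct for all $y\in V$ having square summable samples. Every fixed $y$ has such samples almost surely. By the Riesz theorem the least variance, for given points, is

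$$\sigma^2_\Lambda(g)=\sup_{y\in V}\Big\{2\,\mathrm{Re}\langle g,y\rangle-\sum_{\lambda\in\Lambda}|y(\lambda)|^2\Big\}.\tag{1.1}$$

It is infinite exactly when there is no such estimator. The continuous theory (Sansò and Sona 1995, (3.29) and (3.35)) gives instead

$$\sigma^2_\rho(g)=\min_{f-g\perp V}\sum_j\frac{\|f_j\|^2}{\rho_j}
=\sup_{y\in V}\Big\{2\,\mathrm{Re}\langle g,y\rangle-\sum_j\rho_j\|y_j\|^2\Big\},\tag{1.2}$$

which is always finite. Exchanging the supremum and the mean shows that $\sigma^2_\rho(g)\le E\,\sigma^2_\Lambda(g)$. The problem is the opposite inequality.

### Degrees of freedom

The dimension per unit volume of an invariant subspace of $\mathcal B^n$, with projector $P$, is $\sum_jP((t,j),(t,j))$. This number does not depend on $t$.

For $J\subset\{1,\dots,n\}$ put $\rho(J)=\sum_{j\in J}\rho_j$. Let $d(J)$ be the dimension per unit volume of $\{y\in V: y_i=0\text{ for } i\notin J\}$. In $\mathbb R^D$,

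$$d(J)=(2\pi)^{-D}\int\dim\big(V(\xi)\cap\mathbb C^J\big)\,d\xi .\tag{1.3}$$

The dimension formula for a sum of subspaces gives $d(J\cup J')+d(J\cap J')\ge d(J)+d(J')$. Therefore, among the sets which maximize $d(J)-\rho(J)$, the empty set being allowed, there is a largest one. We call it $J^*$. It is empty if and only if

$$\boxed{\ \rho(J)>d(J)\quad\text{for every non-empty }J.\ }\tag{1.4}$$

**Theorem 1.1.** *Let $T=\mathbb R^D$.*

*(a) If $j\notin J^*$, then almost surely all the values $y_j(t)$ have unbiased linear estimators of finite variance. If $j\in J^*$, then for each $t$ there is almost surely no such estimator of $y_j(t)$.*

*(b) If $D\ge2$, relation (1.4) holds if and only if there is a constant $C$ such that*

$$\sigma^2_\rho(g)\le E\,\sigma^2_\Lambda(g)\le C\,\sigma^2_\rho(g)\qquad\text{for all }g\in L^2(X).$$

To obtain constants independent of $V$ we must also count what the other instruments see only faintly. For $0<\theta<1$, let $P_\theta^J$ be the spectral projector on $[0,\theta]$ of the form $\sum_{i\notin J}\|y_i\|^2$ in $V$. Let $d_\theta(J)$ be the dimension per unit volume of its range. By dominated convergence, $d_\theta(J)\downarrow d(J)$ as $\theta\downarrow0$. We write $k_x\in V$ for the representer of $y\mapsto y(x)$.

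**Theorem 1.2.** *Let $T$ be $\mathbb R^D$ or the sphere, let $0<\varepsilon,\theta<1$, and assume*

$$\rho(J)\ge d_\theta(J)+\varepsilon\quad\text{for every non-empty }J.\tag{1.5}$$

*There are $C,c>0$, depending only on $D,n,\varepsilon,\theta$, such that for all $t$, $j$ and $u\ge0$*

$$\Pr\Big\{\sup_{|s-t|\le1}\sigma^2_\Lambda(k_{(s,j)})>e^u\Big\}\le C\exp\big(-c\min(u,L)^D\big).\tag{1.6}$$

*If $D\ge2$, there is an event $\mathcal G$ of probability at least $1-Ce^{-cL^D}$ (probability one in $\mathbb R^D$) such that*

$$E\{1_{\mathcal G}\,\sigma^2_\Lambda(g)\}\le C\,\sigma^2_\rho(g)\qquad\text{for all }g\in L^2(X).\tag{1.7}$$

When the points can be chosen, the same relation gives a deterministic inequality.

**Theorem 1.3.** *Let $T=\mathbb R^D$ and assume (1.4). There are sets $\Lambda_j$, of upper Beurling density at most $\rho_j$, such that $\sum_j\sum_{t\in\Lambda_j}|y_j(t)|^2$ is equivalent to $\|y\|^2$ on $V$.*

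### Earlier work

The necessary density for one field is due to Landau (1967). The sharing of the Nyquist rate among filtered copies of a signal, on regular grids, is due to Papoulis (1977).

The closest result is that of Venkataramani and Bresler (2004). They proved, on the line, that the inequalities $\rho(J)\ge d(J)$ are necessary for stable sampling with several inputs and outputs. Theorem 1.3 is a converse, up to the boundary, and Theorem 1.1 shows that the same region is reached for point values without any design. The finite dimensional prototype of (1.4) is the theorem of Rado (1942) on independent transversals.

A Poisson set has arbitrarily large holes, and it almost surely fails the sampling inequality (Bass and Gröchenig 2010). The general least squares bounds for independent points require of the order of $m\log m$ observations for $m$ unknowns (Cohen, Davenport and Leviatan 2013; Krieg and Ullrich 2026; for general measurements, Finotti and Santacesaria 2026). They therefore give nothing at a fixed density. Linear budgets are attained by dependent, selected points (Dolbeault and Chkifa 2023). We rely instead on the distinction, stressed by Sansò and Sona, between estimating each functional and estimating the whole field.

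The main obstacle is that merely measurable transfer functions provide no useful localization: the estimate at one point may depend on very distant data. Section 2 obtains information in the mean by counting degrees of freedom. Section 3 turns it into a large deviation estimate without using any decay of correlations. Section 4 combines the instruments, and Section 5 treats chosen points.

## 2. Measurements and leverages

This section introduces a regularized, weighted adjustment and counts its degrees of freedom.

Let $\Pi$ be the projector on $V$. There is a constant $\kappa=\kappa(D)$ with $\|k_x\|^2\le\kappa$, so that $d_\theta(J)\le n\kappa$. We shall use the Mecke formula (cf. Last and Penrose 2017),

$$E\sum_{\lambda\in\Lambda}F(\lambda,\Lambda)=\int_X E\,F(x,\Lambda+x)\,\rho(x)\,dx .$$

Fix $\tau>0$ and weights $w_1,\dots,w_n\in(0,1]$, and write $w_x=w_j$ for $x=(t,j)$. Put

$$q(y)=\tau\|y\|^2+\sum_{\lambda\in\Lambda}w_\lambda|y(\lambda)|^2 .$$

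The $y\in V$ with $q(y)<\infty$ form a Hilbert space $\mathcal H$. Define $Gg\in\mathcal H$ by $q(Gg,y)=\langle g,y\rangle$ for all $y\in\mathcal H$. Then $0\le G\le\Pi/\tau$ and

$$\langle g,Gg\rangle=\sup_{y\in V}\{2\,\mathrm{Re}\langle g,y\rangle-q(y)\}.\tag{2.1}$$

We set

$$G(x,x')=\langle k_x,Gk_{x'}\rangle,\qquad v(x)=G(x,x)=\sup_{q(y)\le1}|y(x)|^2 .$$

By (2.1), $G$ decreases when points are added or weights are raised. With unit weights, $\langle g,Gg\rangle\uparrow\sigma_\Lambda^2(g)$ as $\tau\downarrow0$.

If finite configurations increase to $\Lambda$, their operators decrease weakly to $G$. Indeed the maximizers in (2.1) are bounded in $V$, and Fatou's lemma applies to a weak limit of them. In particular all these quantities are measurable.

The addition of one point gives the usual update

$$G^{+x}=G-\frac{w_x}{1+w_xv(x)}\,(Gk_x)(Gk_x)^*.\tag{2.2}$$

The leverage of the new observation, which is one minus its redundancy number, is therefore

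$$w_xv^{+x}(x)=\phi(w_xv(x)),\qquad \phi(s)=\frac{s}{1+s}.$$

Its mean $h_j=E\,\phi(w_jv(t,j))$ does not depend on $t$.

**Lemma 2.1.** *For any densities $\rho_j\ge0$,*

$$\sum_j\rho_jh_j+\tau\sum_jE\,v(t,j)=d(\{1,\dots,n\}).\tag{2.3}$$

*Proof.* Almost surely $k_x\in\mathcal H$, and the equation $q(Gk_x,k_x)=\|k_x\|^2$ reads

$$\tau v(x)+\sum_\lambda w_\lambda G(x,\lambda)\Pi(\lambda,x)=\Pi(x,x).$$

By the Mecke formula the mean of the sum is $\int F(x,x')\rho(x')\,dx'$, where

$$F(x,x')=w_{x'}\,E\,G^{+x'}(x,x')\,\Pi(x',x).$$

This kernel is invariant under simultaneous motions of its two points. For each pair of fields, its integral over the second point therefore equals its integral over the first. The same holds with absolute values inside the mean, and the Schwarz inequality bounds that integral by $\kappa/\tau$.

Finally $\int_XF(x,x')\,dx=E\,w_{x'}v^{+x'}(x')$, by the reproducing property. Summing over the field index of $x$ gives (2.3). ∎

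Counts of dimension per unit volume have been used for completeness problems of random sets, for instance by Lyons (2003).

Identity (2.3) controls only an average of the $h_j$. We distribute the leverage by a choice of weights, an idea related to the scalings of Barthe (1998) and Forster (2002).

**Lemma 2.2.** *Let $0<\delta\le1/2$. For any densities and any $\tau>0$ there are weights in $(0,1]$ such that $h_j\le1-\delta$ for all $j$, with equality whenever $w_j<1$.*

*Proof.* If the weights change by factors between $1/s$ and $s$, so does $v$. Hence the $h_j$ are continuous in $w$.

Put $w_0=\min(1,\tau/2\kappa)$. The set of $w\in[w_0,1]^n$ for which all $h_j\le1-\delta$ is compact and contains $(w_0,\dots,w_0)$. Maximize $\sum w_j$ on it. If we had $w_j<1$ and $h_j<1-\delta$, we could raise $w_j$ slightly, since this does not increase the other $h_i$. ∎

For the moment nothing prevents these weights from tending to zero with $\tau$. This is where (1.5) will be needed.

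## 3. From the mean leverage to the variance

Here we show that a mean leverage below one forces the variance to have a small tail.

Let $\Lambda_s$ be Poisson processes of densities $s\rho_j$, increasing in $s$ with independent increments. Throughout this section we fix $j$ and $0<\delta\le1/8$, and we assume

$$\rho_j\ge\varepsilon,\qquad h_j\le1-\delta\ \text{ for the process }\Lambda_{1-3\delta}.\tag{3.1}$$

Constants depend only on $D,\varepsilon,\delta$. In particular they do not depend on $V$, $w$ or $\tau$.

The first lemma is a semigroup inequality of the type known for monotone Poisson functionals (cf. Wu 2000; Nourdin, Peccati and Yang 2020).

**Lemma 3.1.** *Let $\Theta_s$ be Poisson processes of intensity $s\mu$, with $\mu$ finite. Let $\Phi$ be a bounded measurable functional such that $0\le\Phi(\Theta)-\Phi(\Theta+x)\le1$ for all $\Theta,x$. If $0<a<b$ and $0<\beta\le1-a/b$, then*

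$$E\,e^{\beta\Phi(\Theta_b)}\le e^{\beta E\Phi(\Theta_a)}.$$

*Proof.* For $0\le s\le b$, let $\Phi_s(\Theta)$ be the mean of $\Phi$ after adding to $\Theta$ an independent Poisson process of intensity $a(1-s/b)\mu$. Put

$$\Delta_x=\Phi_s(\Theta_s)-\Phi_s(\Theta_s+x)\in[0,1].$$

Differentiation with respect to the two intensities gives

$$\frac d{ds}E\,e^{\beta\Phi_s(\Theta_s)}=E\Big\{e^{\beta\Phi_s(\Theta_s)}\int\Big(\frac ab\,\beta\Delta_x-1+e^{-\beta\Delta_x}\Big)d\mu(x)\Big\}.$$

This is non-positive, because $1-e^{-\beta\Delta}\ge\beta\Delta(1-\beta/2)$ for $0\le\Delta\le1$. It remains to compare $s=0$ with $s=b$. ∎

The total mass of $\mu$ does not appear in the result. This is what allows arbitrarily distant observations to take part.

**Lemma 3.2.** *Let $v$ be computed from $\Lambda_{1-\delta}$. There are $C_0,\gamma,c>0$ such that every ball $B\subset T$ of radius $R$, $1\le R\le L$, satisfies*

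$$\big|\{t\in B:\ w_jv(t,j)\le C_0R^D\}\big|\ge\gamma|B|\tag{3.2}$$

*with probability at least $1-3e^{-cR^D}$.*

*Proof.* Put $N=\lceil\delta\varepsilon|B|/2\rceil$. Let $\Xi$ consist of $N$ independent uniform points of $B\times\{j\}$, independent of $\Lambda_{1-2\delta}$. By the Poisson tail bound we can couple it so that $\Xi\subset\Lambda_{1-\delta}\setminus\Lambda_{1-2\delta}$, except with probability $e^{-cR^D}$.

*A proportion of the eigenvalues is bounded.* Hold $\Xi$ fixed. For a configuration $\Theta$ with operator $G$, let $G_\Xi=(G(x,x'))_{x,x'\in\Xi}$ and

$$\Phi(\Theta)=\operatorname{tr}\phi(w_jG_\Xi).$$

By (2.2), a new point subtracts from $G_\Xi$ a positive matrix of rank at most one. The eigenvalues interlace, so $\Phi$ decreases by a number in $[0,1]$. The concavity of $\phi$ gives $\Phi\le\sum_{x\in\Xi}\phi(w_jv(x))$, whence

$$E\,\Phi(\Lambda_{1-3\delta})\le(1-\delta)N .$$

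Apply Lemma 3.1, with $\beta=\delta$, to the processes restricted to bounded sets, and let these sets increase to $X$. By bounded convergence and Markov's inequality,

$$\Phi(\Lambda_{1-2\delta})\le(1-\delta/2)N\tag{3.3}$$

except with probability $e^{-\delta^2N/2}$.

Let $A=I+w_jG_\Xi$, computed from $\Lambda_{1-2\delta}$. Under (3.3), at most $p=\lfloor(1-\delta/4)N\rfloor$ eigenvalues of $A$ exceed $1+4/\delta$.

*Some $p$ points predict the others.* We use the maximal volume principle (Goreinov and Tyrtyshnikov 2001). Choose $S\subset\Xi$, with $p$ elements, maximizing the principal minor $\det A_S$.

Let $x\in\Xi\setminus S$. By Cramer's rule, $\det A_S/\det A_{S+x}$ is the largest diagonal entry of $A_{S+x}^{-1}$. By interlacing, $A_{S+x}$ has an eigenvalue at most $1+4/\delta$. That diagonal entry is thus at least $[(p+1)(1+4/\delta)]^{-1}$.

The reciprocal of the entry is a Schur complement. By repeated use of (2.2) it equals $1+w_jv_S(x)$, where $v_S$ is computed from $\Lambda_{1-2\delta}+S$. So all the points of $\Xi\setminus S$ lie in

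$$E_S=\{x\in B\times\{j\}:\ w_jv_S(x)\le5N/\delta\}.$$

*They predict a fixed fraction of the ball.* This is a sample compression argument (cf. Floyd and Warmuth 1995). Fix a set of $p$ indices, and condition on the corresponding points and on $\Lambda_{1-2\delta}$. The other $N-p\ge\delta N/4$ points are still independent and uniform.

Hence the probability that some $S$ has both $|E_S|<\gamma|B|$ and $\Xi\setminus S\subset E_S$ is at most $2^N\gamma^{\delta N/4}$. This is at most $e^{-N}$ for a small $\gamma=\gamma(\delta)$. When the coupling succeeds we have $v\le v_S$, and (3.2) follows. ∎

The band limitation now carries the estimate to every point. We use the following inequality (Kovrijkine 2001, Lemma 1). Let $\psi$ be analytic in $|\zeta|<5$, with $|\psi(0)|\ge1$ and $M=\max_{|\zeta|\le4}|\psi|$. If $E\subset[0,1]$ has positive measure, then

$$\sup_{[0,1]}|\psi|\le(C/|E|)^{\log M/\log2}\,\sup_E|\psi|,\tag{3.4}$$

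with an absolute constant $C$.

**Proposition 3.3.** *Under (3.1), with $v$ computed from $\Lambda_{1-\delta}$,*

$$\Pr\Big\{\sup_{|s-t|\le1}w_jv(s,j)>e^u\Big\}\le C\exp\big(-c\min(u,L)^D\big)\qquad(u\ge0).$$

*Proof.* Take a maximal 1-separated subset of $T$. For each of its points $z'$, let $R(z')$ be the least integer $R\in[1,L]$ for which $B(z',R)$ satisfies (3.2). By Lemma 3.2 all these radii exist, except with probability $Ce^{-cL^D}$. Assume that they do.

Let $q(y)\le1$ and $f=\sqrt{w_j}\,y_j\not\equiv0$. Choose $z$ maximizing $|f(z)|e^{-\sqrt{|z-t|}}$. Then

$$|f(s)|\le|f(z)|\,e^{\sqrt{|s-z|}}\qquad(s\in T).\tag{3.5}$$

Take $z'$ within distance one of $z$, and put $R=R(z')$. The set in (3.2) lies in $B(z,2R)$, and $|f|^2\le C_0R^D$ on it. By integration in polar coordinates, some geodesic segment of length $2R$ issuing from $z$ meets this set in length at least $cR$.

Along that geodesic $f$ is an entire function $F$ of the arc length, of exponential type at most one and bounded on the real axis. Apply the maximum principle in the upper half-plane to the bounded function $F(\zeta)\exp(i\zeta-\sqrt{-2i\zeta})$, and argue symmetrically in the lower one. By (3.5),

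$$|F(\zeta)|\le|F(0)|\exp\big(|\zeta|+\sqrt{2|\zeta|}\big).$$

Thus (3.4) applies to $F(2R\zeta)/F(0)$, with $\log M\le12R$, and gives $|f(z)|\le e^{CR}$. By the choice of $z$ we obtain, for a constant $a$,

$$\sup_{|s-t|\le1}w_jv(s,j)\le\sup_{z'}\exp\big(aR(z')-2\sqrt{|z'-t|}\big).$$

By Lemma 3.2, the probability that the radii exist and the right side exceeds $e^u$ is at most

$$\sum_{z'}C\exp\big(-c(u+\sqrt{|z'-t|})^D\big)\le Ce^{-cu^D}.\qquad∎$$

## 4. Optimal linear estimation with several fields

We first prove that, under (1.5), the weights of Lemma 2.2 stay away from zero. The two theorems on random points will follow. Constants now depend only on $D,n,\varepsilon,\theta$.

Put $\bar\rho=n\kappa+1$ and $\delta=\varepsilon/(8n\bar\rho)$. Replacing $\rho_j$ by $\min(\rho_j,\bar\rho)$ preserves (1.5), so we assume for the moment that $\varepsilon\le\rho_j\le\bar\rho$. Choose the weights by Lemma 2.2 for the process $\Lambda_{1-3\delta}$. Proposition 3.3 then applies to every field.

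**Lemma 4.1.** *There are constants $L_0$ and $c>0$ such that, if $L\ge L_0$, then $w_j\ge c$ for all $j$ and all $\tau>0$.*

*Proof.* Let $J$ be a non-empty set of indices with $w_j<1$, and let $I$ be its complement. Write $h_j$ and $h_j'$ for the mean leverages of $\Lambda_{1-3\delta}$ and $\Lambda_{1-\delta}$. We estimate from both sides

$$\ell(J)=(1-\delta)\sum_{j\in J}\rho_jh_j'.$$

*Lower bound.* Adding points decreases $v$. So $h'_i\le h_i$ and, by (2.3),

$$(1-\delta)\sum_i\rho_ih'_i\ge(1-3\delta)\sum_i\rho_ih_i .$$

Since $h_j=1-\delta$ on $J$, it follows that

$$\ell(J)\ge(1-4\delta)\rho(J)-2\delta\rho(I)\ge d_\theta(J)+\varepsilon/2.\tag{4.1}$$

If $I$ is empty this contradicts (2.3). Hence some weight equals one, and $I\ne\emptyset$.

*Upper bound.* We claim that

$$\ell(J)\le d_\theta(J)+\frac\varepsilon4+C\,\frac{\max_Jw_j}{\min_Iw_i}.\tag{4.2}$$

In $\mathbb R^D$, let $Q$ be a large half-open cube with integer vertices, and let $Z=Q\cap\mathbb Z^D$. Let $\chi$ project each component on the span of the orthonormal cardinal functions $\operatorname{sinc}(\cdot-z)$, $z\in Z$.

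On the sphere, let $Q=T$ and let $\chi$ be the projector on $\mathcal B^n$. Let $Z$ be a set of at most $C|T|$ points such that $\|f\|^2\le C\sum_Z|f(z)|^2$ on $\mathcal B$ (Mhaskar, Narcowich and Ward 2001).

In both cases, for $y\in V$,

$$\|(\chi y)_i\|^2\le C\sum_{z\in Z}|y_i(z)|^2,\qquad \operatorname{tr}(\chi P^J_\theta)=|Q|\,d_\theta(J).\tag{4.3}$$

On the range of $\chi$ consider the form

$$b(u)=\|u-\Pi u\|^2+\sum_{i\in I}\|u_i\|^2 .$$

The definition of $P_\theta^J$ gives

$$\|u-P_\theta^Ju\|^2\le\|u-\Pi u\|^2+\theta^{-1}\sum_{i\in I}\|(\Pi u)_i\|^2\le\frac3\theta\,b(u).$$

For $0<\eta<1$, let $U$ be spanned by the eigenvectors of $b$ with eigenvalue at most $\eta\theta/3$. On $U$ we have $\|P_\theta^Ju\|^2\ge(1-\eta)\|u\|^2$. By (4.3),

$$\dim U\le|Q|\,d_\theta(J)/(1-\eta).$$

Let $\mathcal H$ and $v$ refer to $\Lambda_{1-\delta}$, and put $\Omega=\Lambda_{1-\delta}\cap(Q\times J)$. The map

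$$\mathcal S:\mathcal H\to\ell^2(\Omega),\qquad \mathcal Sy=(\sqrt{w_\lambda}\,y(\lambda))_{\lambda\in\Omega},$$

is a contraction. By the Mecke formula its Hilbert–Schmidt norm satisfies $E\|\mathcal S\|_{HS}^2=|Q|\,\ell(J)$.

Define a subspace $\mathcal H'\subset\mathcal H$ by three sets of linear conditions:

1. $\chi y\perp U$;
2. $y(\lambda)=0$ at every $\lambda\in\Omega$ having another point of the same field within distance $r$;
3. $y_i(z)=0$ whenever $i\in I$, $z\in Z$ and $w_iv(z,i)>M$.

The mean number of conditions of the second kind is at most $Cr^D|Q|$. By Proposition 3.3, that of the third kind is at most $C|Q|\exp(-c\min(\log M,L)^D)$. We fix $\eta,r,M,L_0$ so that

$$E\operatorname{codim}\mathcal H'\le(d_\theta(J)+\varepsilon/4)\,|Q|.\tag{4.4}$$

Let $y\in\mathcal H'$. The first condition gives $\|\chi y\|^2\le Cb(\chi y)$. The points of $\Omega$ not covered by the second condition are $r$-separated in each field. By the Plancherel–Pólya inequality, the sum of $|\chi y|^2$ over them is at most $C\|\chi y\|^2$ (for the sphere, cf. Marzo 2007). With (4.3) we get

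$$\|\mathcal Sy\|^2\le C\max_Jw_j\sum\nolimits'|y_i(z)|^2+C\|(1-\Pi)\chi y\|^2+2\sum_{\lambda\in\Omega}|(y-\chi y)(\lambda)|^2,\tag{4.5}$$

where $\sum'$ runs over the pairs $(z,i)\in Z\times I$ with $w_iv(z,i)\le M$.

Sum (4.5) over a $q$-orthonormal basis of $\mathcal H'$. The first term contributes at most $CM|Q|\max_Jw_j/\min_Iw_i$. On the sphere the other two terms vanish.

In $\mathbb R^D$, the inclusion $\mathcal H\to V$ has norm at most $\tau^{-1/2}$. The mean contribution of those two terms is therefore at most

$$\frac C\tau\Big(\|\chi\Pi-\Pi\chi\|_{HS}^2+\int_Q\sum_{z\in\mathbb Z^D\setminus Q}\operatorname{sinc}^2(t-z)\,dt\Big).$$

For fixed $V$ and $\tau$ this is $o(|Q|)$. Indeed, in the cardinal basis $\Pi$ is a convolution matrix with square summable entries, and the commutator retains only the entries joining $Q$ to its complement. The last integrand is at most one and tends to zero with the distance from the boundary of $Q$.

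Since $\mathcal S$ is a contraction, the orthogonal complement of $\mathcal H'$ contributes at most its dimension to $\|\mathcal S\|_{HS}^2$. Use (4.4), divide by $|Q|$ and, in $\mathbb R^D$, let $Q$ grow. This proves (4.2).

*Conclusion.* Arrange the weights in increasing order, and take for $J$ each initial segment consisting of weights smaller than one. By (4.1) and (4.2), each such weight is at least a constant times the next. The largest weight is one, and the lemma follows. ∎

### Proof of Theorem 1.2

For $L<L_0$ it suffices to enlarge $C$ and to take $\mathcal G$ empty. Let $L\ge L_0$.

Raising the weights to one decreases $v$. By Proposition 3.3 and Lemma 4.1, the bound (1.6) holds for $v$ with unit weights and densities $(1-\delta)\min(\rho_j,\bar\rho)$, uniformly in $\tau$. Adding the remaining points and letting $\tau\downarrow0$ proves (1.6).

Now let $D\ge2$, and keep unit weights. Integrating the tail, and using $v\le\kappa/\tau$, we find at the reduced densities

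$$E\,v(x)\le C+C\tau^{-1}e^{-cL^D}.$$

In $\mathbb R^D$ the second term is absent. On the sphere we choose $\tau=e^{-cL^D}$. In both cases $E\,v(x)\le C_1$.

A density of at least $\delta\rho_j$ is still unused, where $\rho_j$ is now the original density. Let $f\in L^2(X)$ be supported in a bounded set $X_0$. Add in $X_0$ Poisson points of density $s\delta\rho$, $0\le s\le1$, and put $a(s)=E\langle f,G_sf\rangle$. By (2.2),

$$-a'(s)=E\int_{X_0}\frac{|(G_sf)(x)|^2}{1+v_s(x)}\,\delta\rho(x)\,dx .$$

The Schwarz inequality gives

$$a(s)^2\le-a'(s)\,\frac{1+C_1}{\delta}\sum_j\frac{\|f_j\|^2}{\rho_j}.$$

If $a(1)>0$, we integrate the resulting lower bound for $(1/a)'$ over $[0,1]$. In any case we obtain, for the complete process,

$$E\langle f,Gf\rangle\le a(1)\le\frac{1+C_1}\delta\sum_j\frac{\|f_j\|^2}{\rho_j}.$$

As $G\le1/\tau$, this extends to every $f\in L^2(X)$. The left side depends only on $\Pi f$. We may thus take for $f$ the optimal continuous estimator in (1.2), and get

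$$E\langle g,Gg\rangle\le C\sigma^2_\rho(g).\tag{4.6}$$

In $\mathbb R^D$, letting $\tau\downarrow0$ proves (1.7).

On the sphere, let $\mathcal G$ be the event that $\tau\|y\|^2\le\sum_\Lambda|y(\lambda)|^2$ for all $y\in V$. On this event $\sigma_\Lambda^2(g)\le2\langle g,Gg\rangle$, so (4.6) gives (1.7). Outside it $\operatorname{tr}G\ge1/(2\tau)$, and therefore

$$\Pr(\mathcal G^c)\le2\tau\int_XE\,v\le CL^De^{-cL^D}.$$

A change of the constants absorbs the factor $L^D$. ∎

### Proof of Theorem 1.1

*The fields outside $J^*$.* Discard the fields in $J^*$. The remaining ones belong to the invariant space whose fibres are the projections of $V(\xi)$ on the remaining coordinates. For this space, (1.3) becomes

$$J\mapsto d(J\cup J^*)-d(J^*).$$

Since $J^*$ is the largest maximizer, this is less than $\rho(J)$ for every non-empty $J$ disjoint from $J^*$. Hence (1.5) holds for some $\varepsilon$ and $\theta$. Applying (1.6) to countably many unit balls proves the first half of (a).

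*The fields in $J^*$.* Restrict the admissible values to

$$W=\{y\in V:\ y_i=0\text{ for }i\notin J^*\}.$$

This can only decrease the variances. Let $s_\Lambda(x)$ be the variance (1.1) of $y(x)$ for the space $W$. Let $K$ be the set of $j\in J^*$ for which $s_\Lambda(0,j)<\infty$ with positive probability. We assume $K\ne\emptyset$ and derive a contradiction.

We first show that the fields outside $K$ are of no help. Let $j\in K$, $i\in J^*\setminus K$ and $x=(0,j)$. By the Mecke formula, an event of probability zero keeps probability zero after the addition of a point at almost any position. By translation invariance, for almost every $t$ we then have $s_{\Lambda+x}(t,i)=\infty$ almost surely. A second use of the formula shows that, almost surely,

$$s_{\Lambda+x-\lambda}(\lambda)=\infty\quad\text{at every point }\lambda\in\Lambda\text{ of the field }i.\tag{4.7}$$

If $s_\Lambda(x)<\infty$, write the optimal estimator as $y(x)=\sum c_\lambda y(\lambda)$. A non-zero $c_\lambda$ in the field $i$ would allow us to solve this equation for $y(\lambda)$, against (4.7). Thus only the points $\Lambda_K$ of the fields in $K$ occur, and

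$$|y(x)|^2\le s_\Lambda(x)\sum_{\lambda\in\Lambda_K}|y(\lambda)|^2$$

for all $y\in W$ with square summable samples on $\Lambda$.

Apply this to $y=Gk_x$, computed in $W$ with unit weights from $\Lambda_K$ alone. This $y$ is independent of the other points, so its samples are almost surely square summable. We get $v(x)\le s_\Lambda(x)$. Letting $\tau\downarrow0$ along a sequence gives $s_{\Lambda_K}(x)\le s_\Lambda(x)$.

From now on we use only $\Lambda_K$. For $j\in K$, the limit $h_j^0$ of $h_j$ as $\tau\downarrow0$ is then smaller than one. Moreover, by ergodicity, the set $\{t:s_{\Lambda_K}(t,j)<\infty\}$ almost surely has positive measure.

If $y\in W$ vanishes on $\Lambda_K$, then $y_j$ vanishes on that set, and hence everywhere, being analytic. The null space of the sampling is therefore almost surely

$$W_0=\{y\in W:\ y_j=0\text{ for }j\in K\},$$

whose dimension per unit volume is $d(J^*\setminus K)$.

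By (2.1),

$$\tau v(x)=\sup_{y\in W}\Big\{2\,\mathrm{Re}\,y(x)-\|y\|^2-\tau^{-1}\sum_{\Lambda_K}|y(\lambda)|^2\Big\}\le\kappa .$$

As $\tau\downarrow0$, weak compactness shows that this decreases to the diagonal of the projector on $W_0$. Lemma 2.1, applied in $W$, gives in the limit

$$d(J^*)-d(J^*\setminus K)=\sum_{j\in K}\rho_jh^0_j<\rho(K).$$

This contradicts the fact that $J^*$ maximizes $d-\rho$. So $K$ is empty and (a) is proved.

*Part (b).* Relation (1.4) implies (1.5) for some $\varepsilon,\theta$, and (1.7) applies. If (1.4) fails, take $j\in J^*$ and $g=k_{(0,j)}$. Then $\sigma_\rho^2(g)$ is finite, while $\sigma^2_\Lambda(g)$ is almost surely infinite. ∎

**Remark 4.1.** The restriction $D\ge2$ in part (b) is necessary. Take $D=n=1$ and $V=\mathcal B$, so that (1.4) reads $\rho>1/\pi$. The function

$$f(t)=\frac{\sin\sqrt{t^2-R^2}}{\sqrt{t^2-R^2}}$$

belongs to $\mathcal B$, with $f(0)=\sinh R/R$ and $\int_{|t|>R}f^2\le\pi$. Condition on the absence of points in $[-R,R]$. Jensen's inequality gives

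$$E\,\sigma^2_\Lambda(k_0)\ge e^{-2\rho R}\,\frac{\sinh^2R}{\pi\rho R^2}\qquad\text{for all }R>0.$$

For $1/\pi<\rho<1$ the variance is thus almost surely finite but has infinite mean.

## 5. Measurements at chosen points

This section proves Theorem 1.3. A periodic design takes care of most frequencies, and a sparse set takes care of the others. Two known results are needed.

* **Rado (1942).** Given non-empty sets of vectors $A_1,\dots,A_N$ in a finite dimensional space, the largest rank obtainable by choosing one vector from each is
$$\min_{K\subset\{1,\dots,N\}}\Big(\operatorname{rank}\bigcup_{k\in K}A_k+N-|K|\Big).$$
* **Nitzan, Olevskii and Ulanovskii (2016)** on the line, and **Freeman and Speegle (2019)** for bounded continuous Parseval frames, hence in any dimension. If $S\subset\mathbb R^D$ has finite positive measure, there is a sequence $\Lambda'$ such that
$$c|S|\,\|f\|^2\le\sum_{t\in\Lambda'}|f(t)|^2\le C|S|\,\|f\|^2\tag{5.1}$$
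for all $f\in L^2$ with spectrum in $S$. The constants depend only on $D$.

Averaging (5.1) over the translates of one function shows that $\Lambda'$ has upper Beurling density at most $C|S|$.

Choose $\delta>0$ so that $(1-\delta)\rho$ still satisfies (1.4). For a large period $P$, take $N_j=\lfloor(1-\delta)\rho_jP^D\rfloor$ points $t_{jk}$ in $[0,P)^D$ and repeat them periodically. Put $\Gamma=(2\pi/P)\mathbb Z^D$.

By Parseval's formula, the sampling decomposes over $\xi\in\mathbb R^D/\Gamma$ into the finite dimensional maps

$$\bigoplus_{\gamma\in\Gamma}V(\xi+\gamma)\ni(a_\gamma)\ \longmapsto\ \Big(\sum_\gamma a_{\gamma,j}\,e^{i\gamma\cdot t_{jk}}\Big)_{j,k}.\tag{5.2}$$

As its point varies, a functional of the field $j$ spans the annihilator of $\{a:\ a_{\gamma,j}=0\text{ for all }\gamma\}$. By Rado's theorem, (5.2) is injective for some choice of the points provided that

$$\sum_{j\in J}N_j\ge\sum_{\gamma\in\Gamma}\dim\big(V(\xi+\gamma)\cap\mathbb C^J\big)\qquad\text{for all }J.\tag{5.3}$$

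It is then injective for almost every choice, since the minors are analytic in the points.

Divided by $P^D$, the right side of (5.3) is a shifted Riemann sum of (1.3). It tends to $d(J)$ in $L^1$ for the normalized measure on $\mathbb R^D/\Gamma$, as one sees by approximating the integrand in $L^1$ with continuous functions. So (5.3) fails only for a proportion of the $\xi$ which tends to zero.

Given $\eta>0$, by Fubini's theorem we can therefore fix $P$ and the points with the following property. The maps (5.2) are uniformly bounded below outside a $\Gamma$-periodic set, whose intersection $S$ with the unit ball has measure less than $\eta$.

Split $y=y'+y''$, where $y'$ is the part with spectrum in $S$. The periodic samples of $y$ control $\|y''\|$. If $|S|>0$, add to every field the set $\Lambda'$ of (5.1). By the Plancherel–Pólya inequality,

$$\|y'_j\|^2\le C\sum_{\Lambda'}|y'_j(t)|^2\le C\sum_{\Lambda'}|y_j(t)|^2+C\|y''_j\|^2,$$

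with constants now depending on the construction. The samples thus control $\|y\|$.

For small $\eta$ the upper densities are at most $(1-\delta)\rho_j+C\eta\le\rho_j$. The upper sampling bound is again the Plancherel–Pólya inequality. Repeated points have bounded multiplicity and may be counted once. ∎

## 6. Examples

The first two examples are band-limited versions of problems treated by Sansò and Sona. The third shows the role of the intermediate inequalities in (1.4).

**Example 6.1.** A range and its rate, with spectrum in $|\xi|\le\Omega$, are measured at independent Poisson times. Here $V(\xi)$ is spanned by $(1/\sigma_1,\ i\xi/\sigma_2)$, so $d(\{1\})=d(\{2\})=0$. The relation reduces to

$$\rho_1+\rho_2>\Omega/\pi .$$

If it holds, both fields can be estimated at every instant. If it fails, even by equality, neither can be estimated at any prescribed instant.

**Example 6.2.** A potential of degree at most $L$ is observed through gravity anomalies on the ground and second radial derivatives at satellite altitude. The mean numbers of points are $N_1$ and $N_2$.

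Let $a_1(l)$ and $a_2(l)$ be the two transfer factors at degree $l$, each divided by the standard deviation of its noise. Let $m_1$ be the number of harmonic coefficients for which $a_2^2\le\theta(a_1^2+a_2^2)$, and define $m_2$ symmetrically. Condition (1.5) becomes

$$N_1\ge m_1+4\pi\varepsilon L^2,\qquad N_2\ge m_2+4\pi\varepsilon L^2,\qquad N_1+N_2\ge(L+1)^2+4\pi\varepsilon L^2 .$$

Outside an event of probability $Ce^{-cL^2}$, the discrete adjustment then has, for every coefficient and every combination of coefficients, a mean variance at most $C$ times that of the continuous solution. The constants depend only on $\varepsilon$ and $\theta$, and no factor $\log L$ is required in the number of observations.

**Example 6.3.** Two unknown fields on the plane, say the geoid and the sea surface topography, have the same band, with Nyquist density $\nu$. Three instruments observe the first, the second and their sum. Relation (1.4) reads

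$$\rho_i+\rho_j>\nu\quad(i\ne j),\qquad\rho_1+\rho_2+\rho_3>2\nu .$$

With $\rho=(0.7,\,0.7,\,0.7)\,\nu$, no instrument and no pair is sufficient for its own fields. Yet the three together give every functional, with the continuous variance up to a constant factor.

With $\rho=(1.5,\,0.4,\,0.4)\,\nu$ there are more observations, but $J^*=\{2,3\}$. Of the three fields only the first can be estimated, although the continuous model assigns finite variances to all of them.

## 7. Conclusions

For band-limited, translation invariant problems observed at independent Poisson points, the Nyquist relation is the finite system (1.4). It depends only on the ranks of the matrices of transfer functions, and the noise levels enter only the constants. When it holds and $D\ge2$, the continuous error propagation is correct in the mean up to a constant factor. When it fails, the set $J^*$ identifies exactly the fields whose values are lost.

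The constants which we obtain are far from practical values. The proofs also use constant densities and independent point sets for the different instruments. Variable densities are covered, by monotonicity, only as regards estimability and only when their lower bounds satisfy (1.4). Instruments which cover different regions, or which measure at common points, are not treated here.
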